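# Diversity-aware clustering with range requirements: an approximability dichotomy for hereditary classes of groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In diversity-aware clustering one chooses $k$ centers of small $k$-median or $k$-means cost, and the number of centers from each of $t$ groups must lie in a prescribed range. Disjoint groups allow a constant approximation ratio in polynomial time. Arbitrary groups allow no finite ratio unless P = NP. We determine where the boundary lies.

Consider any class of group systems that is closed under deleting groups, deleting facilities and duplicating facilities. Suppose that its groups form a signed tree once each is compared with one of boundedly many reference sets. Then a randomized polynomial-time algorithm achieves ratio $6.5$ for $k$-median and $45$ for $k$-means. It opens exactly $k$ centers and meets every requirement, with no bound on $k$ or $t$. For every other such class, approximation within any factor is NP-hard, even when a feasible solution is supplied. When only lower bounds are allowed, we obtain a dichotomy for those classes in which each facility belongs to boundedly many groups.

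## 1 Introduction

Suppose that a country is to appoint an assembly. Every citizen should have a member with similar views, which is a $k$-median objective. The rules also reserve seats for districts, genders, languages and professions. These groups overlap. Which systems of rules still allow a good assembly to be computed?

Thejaswi, Ordozgoiti and Gionis [20] introduced this problem as *diversity-aware $k$-median*. They showed that disjoint groups lead to matroid median, while arbitrary groups make even feasibility NP-hard. Thejaswi, Gadekar, Ordozgoiti and Osadnik [19] obtained tight ratios for arbitrary groups in time exponential in $kt$, and [18] added upper bounds to the model. These algorithms suit small committees with few groups. An assembly may have hundreds of seats and hundreds of districts.

For large $k$ and $t$, the answer must depend on how the groups intersect, and the dependence is delicate. Fix the total number of women. Give each district a range for its number of seats, and another range for its number of men minus its number of women. We show that this problem has a constant-factor approximation. If the districts are also gathered into regions, each with a range of seats, then approximation within any factor is NP-hard.

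**Contributions.** We classify all *hereditary* classes of group systems, meaning those that survive removing a group, removing a candidate, or adding a candidate with an existing combination of attributes. Requirements are ranges unless stated otherwise.

**Computational complexity.**

- We identify two patterns of intersection. If either occurs at every length in a hereditary class, the class is inapproximable (Proposition 3).
- We prove that a hereditary class without these patterns consists of bounded perturbations of signed trees (Theorem 6).

**Approximation algorithms.**

- For all such perturbations we give a randomized polynomial-time algorithm with ratios $6.5$ and $45$ (Theorem 7). This completes the dichotomy (Theorem 5). The ratios do not depend on the class, but the degree of the polynomial does.
- For lower bounds alone, as in [19], the dichotomy takes a simple form when each facility is in boundedly many groups. The tractable classes are those that become laminar after deleting boundedly many groups (Corollary 15).

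Section 2 sets up the definitions, Section 3 proves hardness, and Section 4 states the main results. Section 5 contains the structure theorem and the algorithm. Section 6 treats lower-bound requirements, and Sections 7 and 8 discuss earlier work and open questions. Three short proofs are in Appendix A.

## 2 Preliminaries

**Notation.** We are given clients $C$, facilities $F$ and a rational metric $d$ on $C\cup F$. Distinct points may be co-located. For $S\subseteq F$, let $\mathrm{cost}(S)=\sum_{j\in C}d(j,S)^z$, where $z=1$ for $k$-median and $z=2$ for $k$-means. The input length is $n$.

Two sets *cross* if they intersect and neither contains the other. A family is *laminar* if no two members cross, and a *chain* if it is totally ordered by inclusion. For a vector $g$, we write $g^+$ and $g^-$ for its positive and negative parts, so that $g=g^+-g^-$ and $|g|=g^++g^-$.

**Definition 1 (Diversity-aware clustering).** Given also groups $G_1,\dots,G_t\subseteq F$, integers $0\le\alpha_i\le\beta_i\le |F|$ and an integer $k\ge1$, find $S\subseteq F$ of minimum cost subject to $|S|=k$ and $\alpha_i\le|S\cap G_i|\le\beta_i$ for all $i$.

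The *group matrix* $M$ is the $0/1$ incidence matrix with a row for each group and a column for each facility. We identify a $0/1$ row with a set of columns.

**Definition 2 (Hereditary class).** A class $\mathcal H$ of $0/1$ matrices is *hereditary* if it is closed under permuting and deleting rows and columns, and under duplicating columns. The problem *on $\mathcal H$* consists of the instances with $M\in\mathcal H$. The metric, $k$ and the requirements are unrestricted.

**Definition 3 (Flip).** Let $R$ be a $0/1$ matrix of the same shape as $M$, with at most $p$ distinct rows, called *reference sets*. Then $N=M-R$ is a *$p$-flip* of $M$. Its entries are in $\{0,\pm1\}$, and its support is $M\oplus R$.

Once we know how many centers lie in each reference set, ranges on the rows of $M$ are equivalent to ranges on the rows of $N$.

**Definition 4 (Tree-like matrix).** A $\{0,\pm1\}$ matrix is *tree-like* if the following hold.

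- **(T1)** The supports of its rows are laminar.
- **(T2)** If $\operatorname{supp}B\subsetneq\operatorname{supp}A$ for rows $A,B$, then $A$ restricted to $\operatorname{supp}B$ equals $B$ or $-B$.
- **(T3)** Up to sign, at most two distinct rows have any given support.

The *flip distance* of $M$ is the least $p$ for which $M$ has a tree-like $p$-flip.

For example, a laminar family together with $p$ arbitrary groups has flip distance at most $p+1$. Each arbitrary group is its own reference set, and the others use $\emptyset$.

For the example in the introduction, let $W$ be the set of women and $Z$ a district. The group $Z\triangle W$ with reference set $W$ becomes the row that counts men minus women in $Z$. Condition (T3) permits this row alongside $Z$ itself. A region that properly contains a district with both genders violates (T2).

**Lemma 1 (Forest form).** *In a tree-like matrix, discard zero rows and keep one copy of each row up to sign. Whenever two rows $A,B$ have the same support, replace them by $(A+B)/2$ and $(A-B)/2$. The resulting rows form a rooted forest in which the new rows are roots, siblings and distinct roots have disjoint supports, and each parent restricted to the support of a child equals that child up to sign.*

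*Proof.* A support shared by $A$ and $B$ is maximal, since a row with larger support would violate (T2) with one of them. The two new rows partition this support. A row with smaller support agrees up to sign with both $A$ and $B$. It therefore lies within one new row and agrees with it up to sign. Arrange the rows by inclusion of supports, putting a new row on top in case of a tie. ∎

Besides the theorems of Ramsey and of Erdős and Szekeres, we use two known results.

**Piercing theorem (Alon [2]).** Consider a finite family of nonempty sets, each a union of at most $a$ intervals of a finite linear order. If no $\nu+1$ members are pairwise disjoint, then some set of at most $2a^2\nu$ points meets every member.

We may apply this to several linear orders placed side by side. Note also that the members of a laminar family are intervals in a suitable order.

**Exact matching (Mulmuley, Vazirani and Vazirani [15]).** Given a graph with integer edge weights in unary and a target weight, a perfect matching of exactly that weight can be found with high probability in polynomial time, if one exists.

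## 3 Hardness

**Definition 5.** Let $N$ be a $\{0,\pm1\}$ matrix.

- A *staircase* of length $m$ is a sequence of $m$ blocks, each with two rows and three columns. Restricted to its two rows, the three columns of a block are nonzero and pairwise non-parallel. The rows of a block vanish on the columns of all later blocks.
- A *diagonal* of length $m$ is a block-diagonal submatrix with $m$ invertible $3\times3$ blocks, all of whose entries are $\pm1$.

A hereditary class is *wild* if, for some fixed $p$, the $p$-flips of its members contain arbitrarily long staircases or arbitrarily long diagonals. Otherwise it is *tame*.

In a $0/1$ matrix, a staircase block consists of crossing sets $A,B$ and one column from each of $A\cap B$, $A\setminus B$ and $B\setminus A$. A staircase in the support of $N$ is also a staircase in $N$. A violation of (T2) gives a block with columns $\pm(1,1)$, $\pm(1,-1)$ and $\pm(1,0)$. In particular, the example with regions is wild.

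**Lemma 2.** *If $\mathcal H$ is wild, there are fixed matrices $R_0,D,E$ such that, for every $m$, the class contains the matrix $M_m$ whose block in position $(i,j)\in[m]^2$ is*
$$R_0+E\ \text{ if } j<i,\qquad R_0+D\ \text{ if } j=i,\qquad R_0\ \text{ if } j>i.$$
*Either $D$ is a staircase block, or $D$ is a diagonal block and $E=0$.*

*Proof.* Take a long staircase or diagonal in $M-R$. The matrix $R$ has at most $p$ distinct rows and $2^p$ distinct columns. By the pigeonhole principle, we can keep many blocks such that $R$ equals the same $R_0$ in every position and $M-R$ equals the same $D$ in every diagonal position. Ramsey's theorem then makes all positions with $j<i$ equal. There are finitely many possible triples $(R_0,D,E)$, so one occurs at arbitrarily large lengths. By heredity it occurs at every length. ∎

**Proposition 3.** *On a wild hereditary class, it is NP-hard to decide whether the optimal cost is zero, even when a feasible solution is given. This holds for both $k$-median and $k$-means.*

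*Proof.* We first find $g\in\mathbb Z^3$, with no zero entry, that has the following property.

> $(*)$ If $\xi\in\mathbb Z_{\ge0}^3$ and each coordinate of $D\xi$ lies between the corresponding coordinates of $Dg^-$ and $Dg^+$, then $\xi=g^-+\lambda g$ for an integer $\lambda\ge0$.

For a staircase block, let $g$ be a primitive integer vector spanning the kernel of $D$, signed to have a positive entry. No entry is zero, because any two columns are independent. Here $Dg^-=Dg^+$, so $\xi-g^-$ is an integer multiple of $g$. The positive entry forces $\lambda\ge0$.

For a diagonal block, the columns of $D$ represent three of the four vectors in $\{\pm1\}^3$ up to sign. The identity
$$(1,1,1)+(1,-1,-1)=(1,1,-1)+(1,-1,1)$$
gives $g\in\{\pm1\}^3$ with $Dg\in\{\pm1\}^3$. Thus $Dg^-$ and $Dg^+$ differ by one in every coordinate. For any integer vector $\xi$, all coordinates of $D\xi$ have the same parity. Hence $D\xi\in\{Dg^-,Dg^+\}$, and $(*)$ follows from invertibility.

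*Construction.* We reduce from three-dimensional matching [12]. The input consists of disjoint sets $V_1,V_2,V_3$ of size $s\ge1$ and triples $\tau=1,\dots,q$. We may assume that every element $v$ is in some triple and, by repeating triples, that $\deg(v)\ge2$.

Start with $M_{3q}$. For each triple $\tau$, keep

- the rows and columns of block $3\tau-2$, called *main*;
- the columns of block $3\tau-1$, called *auxiliary*;
- the rows of block $3\tau$, called *closing*.

Partition the kept columns into parts, each with a quota. For $v\in V_c$, one part consists of the $c$-th main columns of the triples containing $v$. Its quota is $\deg(v)g_c^-+g_c$. For each $c\in[3]$, one part consists of all $c$-th auxiliary columns. Its quota is $qg_c^+-sg_c$. Each of these quotas is at least $|g_c|$, and together they sum to $k:=q\|g\|_1$.

For a part with quota $\kappa$, create $\kappa$ sites. Each holds one client and one facility for each column of the part. Distances are $0$ within a site and $1$ between sites. The group matrix belongs to $\mathcal H$.

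Put $b_\tau=qR_0|g|+\tau E|g|$. Require the counts of the closing rows of $\tau$ to equal $b_\tau$. Require those of its main rows to lie, coordinatewise, between $b_{\tau-1}+Dg^-$ and $b_{\tau-1}+Dg^+$.

*Completeness.* Let $\xi_\tau,\eta_\tau\in\mathbb Z_{\ge0}^3$ count the chosen facilities of the main and auxiliary columns of $\tau$. For any $\lambda\in\{0,1\}^q$, the choice
$$\xi_\tau=g^-+\lambda_\tau g,\qquad \eta_\tau=|g|-\xi_\tau$$
meets all requirements, and enough facilities exist to realize it. This provides a feasible solution. If $\lambda$ indicates a perfect matching, each part receives exactly its quota. We can then choose one facility at every site, at cost zero.

*Soundness.* A solution of cost zero has exactly one facility at each of the $k$ sites, so each part receives its quota. Hence $\sum_\tau(\xi_\tau+\eta_\tau)=q|g|$, and the $R_0$ terms contribute $qR_0|g|$ to every block of rows. The closing rows then give
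$$E\sum_{\sigma\le\tau}(\xi_\sigma+\eta_\sigma)=\tau E|g|\qquad\text{for all }\tau.$$
The main rows now place $D\xi_\tau$ between $Dg^-$ and $Dg^+$. By $(*)$, we have $\xi_\tau=g^-+\lambda_\tau g$ with integers $\lambda_\tau\ge0$. The quota of $v$ gives $\sum_{\tau\ni v}\lambda_\tau=1$. So $\lambda$ indicates a perfect matching. ∎

Zero distances are inessential. With distance $1$ within sites and $\Delta$ between sites, the optimum is either $k$ or at least $\Delta$. The following is proved in Appendix A.

**Proposition 4.** *A wild hereditary class has unbounded flip distance.*

## 4 Our results

Our main result says that the two patterns of Section 3 are the only obstacles to approximation.

**Theorem 5 (Dichotomy).** *Let $\mathcal H$ be a hereditary class, and consider diversity-aware clustering on $\mathcal H$ with range requirements.*

1. *If $\mathcal H$ has bounded flip distance, there is a randomized polynomial-time $6.5$-approximation for $k$-median and a $45$-approximation for $k$-means.*
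2. *Otherwise, both problems are NP-hard to approximate within any factor, even when a feasible solution is given.*

The algorithms never output an infeasible set. On feasible instances they achieve the stated ratio with high probability. The proof has a combinatorial half and an algorithmic half.

**Theorem 6.** *A tame hereditary class has bounded flip distance. For each such class, a tree-like flip with boundedly many reference sets can be computed in polynomial time.*

**Theorem 7.** *Given a tree-like $p$-flip of the group matrix, a randomized algorithm achieves the ratios $6.5$ and $45$ in time $n^{O(p)}$.*

*Proof of Theorem 5.* By Proposition 4 and Theorem 6, bounded flip distance is equivalent to tameness. For a tame class apply Theorems 6 and 7. For a wild class apply Proposition 3. ∎

## 5 Algorithms

The algorithm has three stages. It finds a tree-like flip (Section 5.1). It replaces the clustering cost by the cost of a bipartite assignment (Section 5.2). Finally, it combines the tree and the assignment into an exact matching problem (Section 5.3).

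### 5.1 Finding a tree-like flip

Fix a tame class $\mathcal H$. *Bounded* means at most a constant depending on $\mathcal H$ and on the constants from earlier steps. The number of steps will itself be bounded.

Until the end of this subsection we ignore signs, so that flipping means replacing $M$ by $M\oplus R$. Call a matrix *derived* if it is a bounded flip of a member of $\mathcal H$. By tameness, **staircases in derived matrices have bounded length**.

Submatrices and bounded flips of derived matrices are derived. If a matrix is divided into boundedly many submatrices and each is given a bounded flip, the combined operation is a bounded flip. Complementing any selection of rows within a fixed set of columns is a 2-flip.

*Intuition.* We split the columns into boundedly many parts, each of which can be made laminar, and then merge the parts two at a time. A merge produces a laminar family and boundedly many leftover chains. We first show how to absorb these chains. In each argument, many disjoint obstacles would yield a long staircase, so the piercing theorem confines the obstacles to a few places.

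Call a set of points in $\mathbb Z^2$ *monotone* if it can be ordered so that each coordinate is weakly monotone. A pair of points is *increasing* if one point is strictly larger in both coordinates. It is *decreasing* if each point is strictly larger in one coordinate. A set is non-monotone exactly when it contains pairs of both kinds. The next fact is proved in Appendix A.

**Lemma 8.** *If all triples in a finite subset of $\mathbb Z^2$ are monotone, then the set is monotone or consists of the four corners of an axis-parallel rectangle.*

A chain of rows defines a *level* function $h$ on the columns. Every level is nonempty, and the nontrivial rows are exactly the sets $\{h\le\ell\}$ with $\ell$ below the top level. Complementing the rows reverses the levels, and we call this *reversing* the chain. Empty and full rows are compatible with every chain and can be ignored.

**Lemma 9.** *If the rows of a derived matrix form boundedly many chains, then a bounded flip turns them into one chain.*

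*Proof.* By induction it suffices to merge two chains, with level functions $h_1,h_2$. A *defect* is a triple of columns $(x,y,w)$ such that, for some ordering $(a,b)$ of $\{1,2\}$,

- $h_a(y)$ is strictly between $h_a(x)$ and $h_a(w)$, and
- $h_b(y)$ is outside the closed interval between $h_b(x)$ and $h_b(w)$.

The *span* of a defect consists of the two closed intervals of levels determined by $x$ and $w$, one for each chain. Every non-monotone triple of points $(h_1,h_2)$ gives a defect: take $y$ to be the point shared by its increasing and decreasing pairs.

Suppose that many defects have disjoint spans. Keep at least half of them, with the same $a$, say $a=1$, and sort them by their first intervals. By the Erdős–Szekeres theorem, and after possibly reversing the second chain, a long subsequence also has increasing second intervals. After keeping half again and possibly reversing both chains, each $h_2(y)$ lies above its own second interval. Name the columns so that $h_1(x)<h_1(w)$, and put
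$$A=\{h_1\le h_1(y)\},\qquad B=\{h_2\le\max(h_2(x),h_2(w))\}.$$
Then $x\in A\cap B$, $y\in A\setminus B$ and $w\in B\setminus A$. The columns of later defects avoid both rows. This is a long staircase, which is impossible.

So boundedly many *special* levels pierce all spans. A *cell* is a nonempty set consisting of all columns whose two levels lie in two given maximal runs of non-special levels. There are boundedly many cells, and no defect has $x$ and $w$ in the same cell. This has two consequences.

1. By Lemma 8, the points of a cell are monotone or are the corners of a rectangle.
2. A column belongs to a cell whenever one of its levels is strictly between the extreme levels of that cell in the same chain.

*Mark* the special levels and the extreme levels of every cell. From each row $\{h_a\le\ell\}$, remove all levels up to and including the last marked level that is at most $\ell$, if there is one. This is a bounded flip. Every nonempty row now lies within the columns of one maximal run of unmarked levels.

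If two such runs share a column, they belong to different chains. The column then lies in a cell, and both runs lie strictly between the extreme levels of that cell. By (2), all their columns belong to the cell. Group the runs into connected components according to shared columns. The matrix becomes block-diagonal with boundedly many blocks. Each block either comes from a single run, and is a chain, or lies within one cell.

In the latter case the cell has at least three levels in each chain, so it is monotone by (1). Undo the last flip within the block and, if necessary, reverse the second chain there. All rows of the block are then initial segments of one ordering.

Every block is now a chain. Order the blocks, and add to each row the columns of all earlier blocks. ∎

**Lemma 10.** *If the rows of a derived matrix form a laminar family $\mathcal A$ together with boundedly many chains, then a bounded flip makes the matrix laminar.*

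*Proof.* Consider one chain, with level function $h$. Take all pairs $(A,\ell)$ such that $A\in\mathcal A$, the function $h$ is not constant on $A$, and $\ell\in h(A)$. Regard such a pair as the union of an interval of columns and a single level.

Suppose that many pairs $(A_i,\ell_i)$ are disjoint. Choose $x_i,y_i\in A_i$ with $h(x_i)=\ell_i\ne h(y_i)$. After keeping half and possibly reversing the chain, we have $h(y_i)>\ell_i$. Sort by increasing $\ell_i$. The rows $A_{2i}$ and $\{h\le\ell_{2i}\}$, with the columns $x_{2i},y_{2i},x_{2i-1}$, form a long staircase.

Hence boundedly many columns and levels pierce these pairs. If $A\in\mathcal A$ avoids the piercing columns, then either $h$ is constant on $A$ or all levels of $A$ are piercing levels. Delete the columns of the piercing levels from every row of the chain. This is a bounded flip, after which every row of the chain contains or avoids each such $A$.

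Do this for all chains. Let $\mathcal A_0$ consist of the members of $\mathcal A$ that avoid all piercing columns. The other members of $\mathcal A$ form boundedly many chains, one per piercing column. By laminarity, they too contain or avoid each member of $\mathcal A_0$.

Thus the columns within a maximal member of $\mathcal A_0$ are identical on all rows outside $\mathcal A_0$. Keep one representative from each such set, along with all other columns. Apply Lemma 9 to the rows outside $\mathcal A_0$, and extend the flip by copying the representatives. The resulting chain crosses no member of $\mathcal A_0$. ∎

**Lemma 11.** *Suppose that the columns of a derived matrix are partitioned into $X$ and $Y$, and that the traces of the rows on each part are laminar. Then a bounded flip makes the matrix laminar.*

*Proof.* Every row is a union of two intervals, so the union of a crossing pair is a union of four. Crossing pairs with disjoint unions form a staircase. Piercing therefore gives:

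> $(\dagger)$ There is a bounded set of columns such that the rows avoiding it are laminar.

Assign every other row to one piercing column that it contains. Consider the rows assigned to some $x_0\in X$; the case of $Y$ is symmetric. Their $X$-traces form a chain, and we number the distinct traces in increasing order. Represent each row with a nonempty $Y$-trace by that trace together with the number of its $X$-trace.

Many disjoint representations would give rows $A_1,A_2,\dots$ with strictly increasing $X$-traces and disjoint nonempty $Y$-traces. Put $A_0=\emptyset$. For the pair $A_{2i-1},A_{2i}$, choose a column from each $Y$-trace and a column of $X\cap(A_{2i-1}\setminus A_{2i-2})$. This gives a long staircase. So, by piercing, each row under consideration

- has an empty $Y$-trace, or
- has one of boundedly many $X$-traces, or
- contains one of boundedly many columns $y_0\in Y$.

Delete the $X$-trace from the rows of the second kind. This is a bounded flip. Rows of the first two kinds are now *pure*, meaning contained in $X$ or in $Y$. All pure rows together are laminar.

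Next consider the remaining rows that contain both $x_0$ and a given $y_0$. Both of their traces lie in chains, so numbering the traces turns these rows into points of $\mathbb Z^2$. Each non-monotone triple spans one closed interval on each axis.

Suppose that many triples have disjoint spans. By the Erdős–Szekeres theorem, and after possibly complementing within $Y$, a long sequence of them has increasing intervals on both axes. From each triple take a decreasing pair $A,B$, so that $A\cap X\subsetneq B\cap X$ and $B\cap Y\subsetneq A\cap Y$. Choose one column in $X\cap(B\setminus A)$, one in $Y\cap(A\setminus B)$, and one in $X\cap A$ that avoids the rows of all earlier triples. This again gives a long staircase.

So boundedly many horizontal and vertical lines pierce the spans. The points on each line are monotone. By Lemma 8, the points in each region between the lines form at most two monotone sets. A monotone set of rows is a chain after possibly complementing within $Y$.

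We now have boundedly many chains and two laminar families, namely the one from $(\dagger)$ and the pure rows. The union of these two families still has laminar traces on $X$ and $Y$, so $(\dagger)$ applies to it. The rows avoiding the new piercing columns are laminar. The others form at most two chains per piercing column. Lemma 10 finishes the proof. ∎

**Lemma 12.** *Every member of $\mathcal H$ has a bounded flip with laminar support.*

*Proof.* Start with the set of all columns. Whenever two rows divide a current part into four nonempty pieces, split it into those pieces.

Consider a branch of this recursion. Its rows are distinct, since the rows of one split are constant on all later parts. Complement rows so that, at each split, the branch continues in the piece outside both rows. One column from each of the other three pieces, at every split, then gives a staircase. Thus the depth of the recursion is bounded, and so is the number of final parts.

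In each final part, fix a column and complement within the part all rows that contain it. The traces become laminar, because a crossing pair together with the fixed column would allow another split. Merge the parts one at a time using Lemma 11. ∎

*Proof of Theorem 6.* Let $N=M-R$ be the flip from Lemma 12, now with its signs. It satisfies (T1).

While (T2) fails, take a violating pair $A,B$ for which $Z=\operatorname{supp}A$ is minimal under inclusion. In every row whose support contains $Z$, set the entries on $Z$ to zero. This toggles $Z$ in the corresponding reference sets, so it at most doubles their number. It also preserves (T1).

After this step, the rows supported strictly inside $Z$ contain no violating pair, and all other rows vanish on $Z$. The successive sets $Z_1,Z_2,\dots$ are therefore disjoint. In the original $N$, the two rows of step $i$ are supported within $Z_1\cup\dots\cup Z_i$, and their entries on $Z_i$ are the ones seen at step $i$. Hence the violations form a staircase in $N$, and the number of steps is bounded.

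Now (T2) holds. As in Lemma 1, a support carrying two rows that differ up to sign is maximal. So the supports violating (T3) are disjoint. On each of them, take three rows that are pairwise non-parallel. These rows have three pairwise non-parallel columns, because a $\pm1$ matrix with at most two columns up to sign has at most two rows up to sign. Any three pairwise non-parallel vectors in $\{\pm1\}^3$ are independent. The violating supports thus yield a diagonal, and their number is bounded. Setting all rows with these supports to zero is a bounded flip, and it gives a tree-like matrix.

Every step takes polynomial time. In particular, each family that we pierce has polynomial size, and a smallest piercing set has bounded size, so it can be found by exhaustive search. ∎

### 5.2 Replacing the cost by an assignment

An *assignment model* consists of demands, suppliers, and allowed demand–supplier pairs with nonnegative prices. The suppliers are the facilities and some extra *tokens*. For $S\subseteq F$, let $\Phi(S)$ be the least price of assigning all demands to distinct suppliers, using only tokens and members of $S$.

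The construction below combines three known ideas: the contact graph between scales of Bajpai et al. [3], the random pivots of Ailon, Charikar and Newman [1], and randomly shifted scales as in Krishnaswamy, Li and Sandeep [13].

**Lemma 13.** *In polynomial time one can sample an assignment model such that, for every nonempty $S\subseteq F$,*
$$\mathrm{cost}(S)\le\Phi(S)\quad\text{always},\qquad \mathbb E\,\Phi(S)\le\rho_z\,\mathrm{cost}(S),$$
*where $\rho_1=6.47$ and $\rho_2=44.7$.*

*Proof.* Let $\delta$ be the smallest positive client–facility distance; if there is none, the claim is trivial. Draw $\theta$ uniformly from $[0,1)$. Put $r_{-1}=r_0=0$ and $r_i=3^{\,i-1+\theta}\delta$ for $i\ge1$. Choose $H$ so that $r_H$ is at least every client–facility distance.

Put $b_i=r_{i-1}+3r_i$ and
$$\phi_i(y)=\min\{\max\{y,b_i\},\,b_{i+1}\}^z-b_i^z\qquad(0\le i\le H).$$
These functions are nondecreasing, and $\sum_i\phi_i(y)=y^z$ for $0\le y\le b_{H+1}$.

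*Demands.* For each scale $i\in\{0,\dots,H\}$, start with all clients unclaimed. Repeatedly choose a uniformly random unclaimed client as a pivot, and let it claim all unclaimed clients within distance $2r_i$, including itself. Let $W_{i,c}$ be the number of clients claimed by $c$, which is zero if $c$ is not a pivot.

In any round where $j$ and $c$ are both unclaimed, they are equally likely to be chosen. Hence $\Pr[c\text{ claims }j]=\Pr[j\text{ claims }c]$ for fixed $\theta$. Summing over $j$ gives
$$\mathbb E[W_{i,c}\mid\theta]=1.\tag{1}$$

Each pivot $c$ at scale $i$ gives a demand $v=(i,c)$, one token, and a ball $B_v=\{f\in F:d(c,f)\le r_i\}$. Balls at the same scale are disjoint. The demand has the following options, each with a *length* $y$:

- a facility $f\in B_v$, with $y=d(c,f)$;
- the token of a demand $u$ at a lower scale such that $B_u\cap B_v\neq\emptyset$, with $y=d(c,B_u)$;
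- its own token, with $y=\infty$.

Every finite length is at most $r_i$. The price of an option is $W_{i,c}\,\phi_i(y+3r_i)$.

*Lower bound.* Fix an assignment for $S$. We show by induction on $i$ that, if $v=(i,c)$ uses an option of finite length $y_v$, then
$$d(c,S)\le y_v+3r_{i-1}.$$
This is clear if $v$ uses a facility. Suppose that it uses the token of $u=(i',c')$. Then $u$ cannot use its own token, so $y_u\le r_{i'}$. Therefore
$$d(c,S)\le (y_v+r_{i'})+(r_{i'}+3r_{i'-1})\le y_v+3r_{i'}\le y_v+3r_{i-1}.$$

Consequently, every client $j$ claimed by $c$ at scale $i$ satisfies $d(j,S)\le 2r_i+y_v+3r_{i-1}\le y_v+3r_i$. This also holds when $y_v=\infty$. The total price is thus at least $\sum_j\sum_i\phi_i(d(j,S))=\mathrm{cost}(S)$.

*Upper bound.* If $B_v\cap S=\emptyset$, give $v$ its own token. Otherwise associate $v=(i,c)$ with a facility of $S$ nearest to $c$. The demands associated with one facility have distinct scales. Give the facility to the lowest of them, and give each of the others the token of its predecessor. In this assignment, $y_v\le d(c,S)$ whenever $d(c,S)\le r_i$.

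Fix a client $c$, let $x=d(c,S)$, and let $a\ge0$ be least with $x\le r_a$. By (1), the expected price of the demands located at $c$, given $\theta$, is at most
$$\sum_{i<a}\phi_i(\infty)+\sum_{i\ge a}\phi_i(x+3r_i)=(x+3r_a)^z.$$
Here the terms with $i>a$ vanish because $x\le r_{i-1}$.

If $x=0$, the right-hand side is zero. Otherwise $\log_3(r_a/x)$ is uniform in $[0,1)$, and the expectation is
$$x^z\int_0^1(1+3^{1+u})^z\,du=\begin{cases}(1+6/\ln3)\,x<6.462\,x,&z=1,\\[2pt](1+48/\ln3)\,x^2<44.692\,x^2,&z=2.\end{cases}$$
Drawing $3^\theta$ from a sufficiently fine fixed rational grid keeps these constants below $\rho_z$. ∎

### 5.3 The approximation algorithm

A *matching system* is a system of linear equations with coefficients in $\{0,\pm1\}$, in which every variable occurs in one or two equations. Each variable ranges over an interval of polynomially bounded integers. Such systems go back to Edmonds and Johnson [7]. The next lemma is a known consequence of exact matching (see also [14]), and we include a proof in Appendix A.

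**Lemma 14.** *A matching system with $q\ge1$ additional linear equations, whose coefficients are polynomially bounded integers, can be solved in randomized time $n^{O(q)}$.*

*Proof of Theorem 7.* Let $N=M-R$ be tree-like, and let $x\in\{0,1\}^F$ indicate $S$. Guess the number of centers in each reference set. There are at most $(k+1)^p$ guesses. The guessed counts and $|S|=k$ will be additional equations. The requirements become ranges on the entries of $Nx$. We check zero rows directly, and we combine the ranges of rows that agree up to sign.

*The forest.* For each row $A$ in the forest of Lemma 1, introduce a variable $w_A$ for $Ax$, restricted to the range required of $A$, if any. Add the equation
$$w_A=\sum_{B\text{ child of }A}\pm w_B+\sum_f A_fx_f,$$
where $f$ ranges over the support of $A$ outside the supports of its children. Each $w_A$ occurs in its own equation and in that of its parent. Each $x_f$ occurs at most once.

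*Shared supports.* If two rows share a support, they give two roots with variables $u,v$, each of which has occurred only once so far. We must impose $(u,v)\in K$, where
$$K=\{(u,v)\in\mathbb Z^2:\ u+v\in I,\ u-v\in J\}$$
for integer intervals $I,J$. If $K$ is empty, reject the guess.

Write $I=I_0+\{0,2,\dots,2a\}$ and $J=J_0+\{0,2,\dots,2b\}$, where $I_0,J_0$ are intervals of at most three integers. Let $K_0$ be defined by $I_0,J_0$ as $K$ is by $I,J$. Then
$$K=K_0+\{0,\dots,a\}\cdot(1,1)+\{0,\dots,b\}\cdot(1,-1).$$
We express this by one equation for $u$ and one for $v$. The two multipliers are variables that occur in both equations.

It remains to describe $K_0$. Extend $I_0\times J_0$ to a $3\times3$ box. If the coordinates of its center have equal parity, then $K_0$ lies in a translate of $\{0,\pm e_1,\pm e_2\}$. Otherwise it lies in a translate of $\{0,1\}^2$. A proper subset of $\{0,1\}^2$ also lies in a translate of $\{0,\pm e_1,\pm e_2\}$. So there are two cases.

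- If $K_0$ is a full unit square, use one $0/1$ variable in each coordinate equation.
- Otherwise, use one $0/1$ variable for each point of $K_0$, and require these variables to sum to one. After translation, each occurs in at most one coordinate equation.

*The assignment.* Sample the model of Lemma 13 and introduce a $0/1$ variable for each option. The options of a demand sum to one. The options using a token, plus a $0/1$ slack variable, sum to one. The options using a facility $f$, plus a $0/1$ slack variable, sum to $x_f$. Every variable now occurs in one or two equations, so we have a matching system.

*The price.* Fix a small $\epsilon>0$. Guess the largest price $\Lambda$ used by a cheapest solution, and discard more expensive options. If $\Lambda>0$, round the prices up to multiples of $\epsilon\Lambda/m$, where $m$ is the number of demands. This loses a factor of at most $1+\epsilon$ and leaves polynomially many possible totals. Try each total as one more additional equation, and apply Lemma 14 with $q\le p+2$.

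Over all guesses, we obtain with high probability a feasible $S$ such that
$$\mathrm{cost}(S)\le\Phi(S)\le(1+\epsilon)\Phi(S^*),$$
where $S^*$ is an optimal solution. For small $\epsilon$, Lemma 13 and Markov's inequality give the ratios $6.5$ and $45$ with constant probability. Repeat and keep the best solution. ∎

**Remark.** Matching in general graphs is inherent to the tractable side. Given a graph with some red edges, create one site with a client for each vertex, as in Proposition 3, and let $k$ be the number of vertices. Turn each edge into a district with a woman at one endpoint and a man at the other. Require $k/2$ women, balance in every district, and exactly $2\ell$ members from red districts. This system has bounded flip distance. Its zero-cost solutions are the perfect matchings with exactly $\ell$ red edges. So a deterministic version of Theorem 7, with any ratio, would solve Exact Matching deterministically.

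## 6 Lower-bound requirements

The formulation in [19] has only lower bounds, and Theorem 7 applies to it directly. Since $|S|=k$, an upper bound on a group is a lower bound on its complement. Theorem 5 therefore holds in that formulation for every hereditary class that is also closed under adding complements of groups.

We can also settle the case in which the parameter $\mu$ of [19], the largest number of groups containing one facility, is bounded. This covers candidates described by a fixed number of attributes, each with arbitrarily many values.

**Corollary 15.** *Let $\mathcal H$ be a hereditary class with bounded $\mu$, and allow only lower-bound requirements. If, for some constant $p$, every member becomes laminar after deleting at most $p$ groups, then the ratios $6.5$ and $45$ are achievable in randomized polynomial time. Otherwise approximation within any factor is NP-hard, even when a feasible solution is given.*

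*Proof.* In the first case, find the groups to delete by enumeration and apply Theorem 7.

In the second case, take a maximal collection of crossing pairs in which no group is repeated. Deleting these groups leaves a laminar family, so such collections are arbitrarily large. Choose three witnessing columns for each pair. They meet the groups of at most $3\mu$ other pairs. The graph that joins two pairs when a witness of one lies in a group of the other thus has average degree at most $6\mu$, and so it has a large independent set. This gives the matrices of Lemma 2 with
$$R_0=E=0,\qquad D=\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix}.$$

Use the reduction of Proposition 3 without its upper bounds. The lower bounds say that $D\xi_\tau\ge Dg^-$. In a solution of cost zero, the quotas give $\sum_\tau D\xi_\tau=D(qg^-+sg)=qDg^-$. All the lower bounds are therefore tight, and soundness follows as before. ∎

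## 7 Related work

**Clustering with constraints on the centers.** Without groups, a recent preprint achieves the optimal polynomial-time ratio $1+2/e+\epsilon$ for $k$-median [16]. Matroid median has a $7.081$-approximation [13], and ranges on disjoint groups admit constant ratios [9]. Swamy [17] handles certain pairs of matroids and proves that general matroid intersection is inapproximable, because the clusters supply a third partition constraint. Proposition 3 uses the metric in the same way.

For intersecting groups, the algorithms of [18, 19] and the more recent ones of Inamdar [11] take time exponential in $k$. Gadekar and Thejaswi [8] give polylogarithmic ratios for a constant number of groups, even with capacities. They also prove that inapproximability persists on instances where feasibility is easy. Theorem 5 identifies all hereditary classes on which this happens, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

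Chakrabarty and Negahbani [5] characterize the approximability of center problems with outliers through the solvability of an auxiliary optimization problem. Bredereck et al. [4] study committee elections under particular laminar and layered label structures. We know of no earlier structural classification of group systems for $k$-median or $k$-means.

**Structural tools.** Flips, and dichotomies between bounded flips and homogeneous patterns, are familiar from the model theory of hereditary graph classes [6]. The arguments about pairs of chains in Lemmas 9 and 11 are related to the gridding theorem of Huczynska and Vatter [10]. Lemma 8 is an instance of Menger's classical observation on metric spaces whose triples are all collinear.

## 8 Conclusions & future work

On hereditary classes with range requirements, diversity-aware $k$-median is either approximable within $6.5$ in randomized polynomial time or NP-hard to approximate at all. The same holds for $k$-means with ratio $45$. Flip distance decides which case occurs, regardless of the number of centers or groups.

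Two questions remain. First, we do not claim that these ratios are optimal. Can every tractable class reach the ratios $1+2/e+\epsilon$ and $1+8/e+\epsilon$ that [19] obtains in parameterized time? Second, with lower bounds alone, we have classified only the hereditary classes that have bounded $\mu$ or are closed under complements. The remaining classes may contain further tractable cases.

## References

1. N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM* 55, 2008.
2. N. Alon. Piercing $d$-intervals. *Discrete Comput. Geom.* 19, 1998.
3. T. Bajpai, D. Chakrabarty, C. Chekuri, M. Negahbani. Revisiting priority $k$-center: fairness and outliers. ICALP 2021. arXiv:2103.03337.
4. R. Bredereck, P. Faliszewski, A. Igarashi, M. Lackner, P. Skowron. Multiwinner elections with diversity constraints. AAAI 2018.
5. D. Chakrabarty, M. Negahbani. Generalized center problems with outliers. arXiv:1805.02217.
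6. J. Dreier, N. Mählmann, S. Toruńczyk. Flip-breakability: a combinatorial dichotomy for monadically dependent graph classes. STOC 2024.
7. J. Edmonds, E. L. Johnson. Matching: a well-solved class of integer linear programs. In *Combinatorial Structures and Their Applications*, 1970.
8. A. Gadekar, S. Thejaswi. Capacitated fair-range clustering: hardness and approximation algorithms. arXiv:2505.15905.
9. S. S. Hotegni, S. Mahabadi, A. Vakilian. Approximation algorithms for fair range clustering. arXiv:2306.06778.
10. S. Huczynska, V. Vatter. Grid classes and the Fibonacci dichotomy for restricted permutations. *Electron. J. Combin.* 13, 2006.
11. T. Inamdar. A $(1-1/e-\varepsilon)$ FPT approximation for submodular maximization over matroid intersections, and applications. arXiv:2612.42921.
12. R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.
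13. R. Krishnaswamy, S. Li, S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. STOC 2018. arXiv:1711.01323.
14. A. Lassota, K. Ligthart. Parameterized algorithms for matching integer programs with additional rows and columns. ICALP 2025.
15. K. Mulmuley, U. V. Vazirani, V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.
16. OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.
17. C. Swamy. Improved approximation algorithms for matroid and knapsack median problems and applications. arXiv:1310.7834.
18. S. Thejaswi, A. Gadekar, B. Ordozgoiti, A. Gionis. Diversity-aware clustering: computational complexity and approximation algorithms. arXiv:2401.05502.
19. S. Thejaswi, A. Gadekar, B. Ordozgoiti, M. Osadnik. Clustering with fair-center representation: parameterized approximation algorithms and heuristics. KDD 2022. arXiv:2112.07030.
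20. S. Thejaswi, B. Ordozgoiti, A. Gionis. Diversity-aware $k$-median: clustering with fair center representation. arXiv:2106.11696.

## A Proofs

### A.1 Proof of Proposition 4

Suppose that all matrices $M_m$ of Lemma 2 have tree-like $p$-flips $M_m-R'$, for a fixed $p$. For large $m$, the pigeonhole principle gives three blocks on which $R'$ equals the same matrix $R_0'$ in every position. Put $L=R_0-R_0'$. On these blocks, the flip equals $L+D$ on the diagonal and $L$ above it.

*Staircase blocks.* Any set of rows of a tree-like matrix is tree-like. Put it in forest form and cancel the children from their parents. This gives a basis of the row space consisting of $\{0,\pm1\}$ vectors with disjoint supports. In that basis each column is zero or a signed unit vector. Hence, in any set of rows, pairwise non-parallel nonzero columns are linearly independent.

Take the rows of the first two blocks. The $c$-th columns of the second and third blocks are $u_c=(L_c,\,L_c+D_c)$ and $v_c=(L_c,\,L_c)$. The linear map $(a,b)\mapsto b-a$ sends $u_c$ to $D_c$ and $v_c$ to zero. So $u_1$ is nonzero and is parallel to no other nonzero vector among these six. Yet $\sum_cg_c(u_c-v_c)=0$ for the kernel vector $g$ of $D$, and $g_1\ne0$. This is a contradiction.

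*Diagonal blocks.* Here the flip equals $L$ below the diagonal as well. Suppose that $L_{rc}\neq0$. Since $D_{rc}=\pm1$ and all entries lie in $\{0,\pm1\}$, we have $(L+D)_{rc}=0$. On the $c$-th columns of the three blocks, row $r$ of the first block has support pattern $011$, and row $r$ of the second has $101$. This violates (T1). Hence $L=0$.

The three rows of one block therefore have intersecting supports and are pairwise non-parallel on the columns of that block. By (T1) and (T2), their supports are equal. This contradicts (T3). ∎

### A.2 Proof of Lemma 8

Suppose that the set has an increasing pair $\{a,b\}$ and a decreasing pair $\{c,d\}$. The pairs are disjoint, since all triples are monotone. A pair with one point from each can be neither increasing nor decreasing, so its two points share a coordinate. Thus $\{a,b\}$ and $\{c,d\}$ are the two diagonals of an axis-parallel rectangle.

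The same argument applies to every increasing pair, so $\{a,b\}$ is the only one. Let $e\notin\{a,b\}$ be a point of the set. It forms no increasing pair with $a$ or $b$. It forms no decreasing pair with them either, since $\{a,b,e\}$ is monotone. So $e$ shares a coordinate with both, and $e\in\{c,d\}$. ∎

### A.3 Proof of Lemma 14

Write each variable as a constant plus a sum of $0/1$ variables. Add one equation for the sum of all variables that occur only once, and try all right-hand sides for it. Every variable now occurs exactly twice. By writing $-x=(1-x)-1$, we can make each equation state that exactly $b$ of its literals $x$ or $1-x$ are true. Reject if some $b$ is negative or exceeds the number of literals.

Create a *port* vertex for each occurrence of a variable. For each equation, create $b$ vertices adjacent to all its ports. Interpret a literal as true when its port is matched to one of these vertices. If the two occurrences of a variable are the same literal, join their ports by an edge. If they are opposite literals, join both ports to a new vertex. The perfect matchings of this graph encode exactly the solutions of the matching system.

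The value of each variable is determined by the edge that covers its first port. Each additional equation therefore prescribes the total of a polynomially bounded edge weight. All perfect matchings have the same size, so we can shift these weights to be nonnegative. Combine the $q$ weights as digits in a polynomial base larger than every possible total. The result is one exact matching problem with weights of size $n^{O(q)}$. ∎
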